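\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\TS}{T^{(SQ)}}
\newcommand{\TL}{T^{(LL)}}

\title{On the Value of Workload Information in Power-of-$d$ Load Balancing:\\ A Sharp Factor $d$ in the Mean Field Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is gained by sending a job to the server with the least work among $d$ sampled FCFS servers, the LL($d$) policy, rather than to the one with the fewest jobs, the SQ($d$) policy.

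For every job size distribution with finite mean and every load below one, we prove that the mean response time in any mean field equilibrium of SQ($d$) is between $1$ and $d$ times that of LL($d$). The factor $d$ is sharp at every load. For job sizes with decreasing hazard rate and finite variance, the bound also holds for the limit of the finite systems.

For all job sizes with finite variance we find the exact ratio when first the number of servers tends to infinity and then the load tends to one. If the job size $B$ has mean one, it equals $\theta/(-\log(1-\theta/d))$, where $\theta>0$ solves $\E[e^{-\theta B}]=1-\theta/d$. This result does not assume that the SQ($d$) queues become independent. In the same regime, no policy that assigns a job on arrival to one of $d$ uniformly sampled servers, without using the sizes of jobs that have yet to start, beats SQ($d$) to first order.
\end{abstract}

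\section{Introduction}\label{sec:intro}

A dispatcher that probes $d$ random servers per job can rank them in two natural ways. Under SQ($d$) \cite{VDK,Mitz} it picks the server with the fewest jobs. Under LL($d$) \cite{BLP12} it picks the server with the least work. With first-come-first-served (FCFS) service the second ranking is the one that matters to the job. However, it requires either the job sizes or a mechanism such as late binding \cite{Sparrow} or replication with cancellation-on-start. A queue of length one can hide any amount of work, so one might expect the advantage of LL($d$) to grow without bound as job sizes become more variable.

Hellemans and Van Houdt \cite{HVH18} asked how large this advantage is when the number of servers is large. They characterized the limiting LL($d$) workload by an integral equation. For exponential job sizes they showed that LL($d$) is the faster policy, and identified $(d-1)/\log d$ as the limit of the ratio of the mean response times when the load tends to one. A complete proof of this limit appeared in \cite{HVH21}, the SQ($d$) asymptotics being due to Mitzenmacher \cite{Mitz}. For other job sizes the comparison in \cite{HVH18} is numerical. It indicates that the ratio grows with the variability, and that it tends to $1$ in heavy traffic for deterministic job sizes. The heavy traffic limit itself was out of reach of the numerical method.

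The difficulty lies with SQ($d$), whose mean field equilibrium has no known closed form for general job sizes. Bramson, Lu and Prabhakar \cite{BLP13} found its tail behavior for power law job sizes. Agarwal and Ramanan \cite{AR} characterized it level by level, starting from the hydrodynamic limit of \cite{AghR}. A further difficulty is that the equilibrium is tied to the finite system by an asymptotic independence ansatz, which is proved in \cite{BLP12} only for decreasing hazard rates or small loads. We know of no earlier bound on the ratio that is uniform in the job size distribution, and of no earlier heavy traffic constant for SQ($d$) in this regime with non-exponential job sizes.

This paper provides both. The key observation is that the SQ($d$) queue length, when measured by the mean time a blocked server needs to accumulate it, satisfies the LL($d$) equation of \cite{HVH18} up to a martingale term. This term has a definite sign in the increasing concave order, and the LL($d$) equation preserves that order.

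Let the mean job size be one and let $\lambda<1$ be the load. Our contributions are the following.
\begin{enumerate}
\item For every job size distribution and every mean field equilibrium of SQ($d$), the mean response times satisfy
\[
\TL\le \TS\le d\,\TL-\frac{d-1}{2}
\]
(Theorem \ref{th:main}). For job sizes with decreasing hazard rate and finite variance, these are the limits of the mean response times of the finite systems.
\item The factor $d$ cannot be lowered at any load, even for hyperexponential job sizes with two phases (Theorem \ref{th:sharp}).
\item For job sizes with finite variance we find the exact ratio when the number of servers tends to infinity and then $\lambda\to1$, without using the ansatz for SQ($d$) (Theorem \ref{th:HT}). This limit increases with the job size in the convex order, and equals $1$ exactly for deterministic job sizes, as the experiments in \cite{HVH18} suggested.
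\item In that regime SQ($d$) is optimal to first order among all policies that immediately choose one of the $d$ sampled servers without using the sizes of unstarted jobs. Hence no such policy has a worst-case factor below $d$ (Corollary \ref{cor:blind}).
\end{enumerate}

Section \ref{sec:model} fixes the model and Section \ref{sec:cavity} describes the two cavity processes. Section \ref{sec:versus} proves the factor $d$ and its sharpness. Section \ref{sec:HT} treats heavy traffic, using a bound on the spread of the queue lengths in finite systems that is proved in Section \ref{sec:finite}. Section \ref{sec:concl} concludes.

\section{Model description}\label{sec:model}

There are $N\ge d\ge2$ FCFS servers of unit speed. Jobs arrive as a Poisson process of rate $\lambda N$, with $0<\lambda<1$. Their sizes are independent copies of a variable $B>0$ with $\E[B]=1$, cdf $G$ and ccdf $\bar G=1-G$. We write $B_e$ for a variable with density $\bar G$, independent of everything else. Thus $B$ has finite variance if and only if $\E[B_e]=\E[B^2]/2$ is finite.

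Each job samples $d$ distinct servers uniformly and joins one of them at once. (Sampling with replacement, as in \cite{HVH18}, gives the same cavity processes.) SQ($d$) and LL($d$) break ties uniformly. Both have a unique stationary distribution \cite{FC,Bramson}, and we denote the stationary mean response times by $\TS_N$ and $\TL_N$.

A policy is \emph{blind} if its choice among the sampled servers does not use the size of any job that has not yet entered service. It may use everything else, including the whole history and the residual sizes of the jobs in service. SQ($d$) is blind and LL($d$) is not. Under a blind policy we may draw the size of a job when its service starts.

Server $i$ has queue length $Q_i$ (including the job in service), workload $V_i$, residual service time $R_i$ (zero if idle) and arrival intensity $r_i$. We write $\av{x}=N^{-1}\sum_i x_i$, so that $r_i\le\lambda d$ and $\av{r}=\lambda$. Outside such brackets, a symbol without an index refers to a uniformly chosen server. Let $W$ be the waiting time of a typical job and $T=1+\E[W]$. In a stationary regime of any of these policies,
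\begin{equation}\label{eq:basic}
\E[Q]=\lambda T,\qquad \P(R>s)=\lambda\P(B_e>s),\qquad \P(V>s)=\lambda\P(W+B_e>s)
\end{equation}
for $s\geq 0$. The first two identities are Little's law. The third is the usual level crossing identity for the workload, which holds because the size of a job is independent of its waiting time.

\section{Cavity processes}\label{sec:cavity}

\subsection{The LL($d$) policy}

For a non-increasing function $u:[0,\infty)\to[0,1]$, extended by $u=1$ on $(-\infty,0)$, put
\[
(\Psi u)(s)=\lambda\,\E\big[u(s-B_e)^d\big],\qquad s\ge0 .
\]
Then $\Psi u$ is again such a function, and $\Psi$ preserves the pointwise order. Since $|\Psi u-\Psi v|(s)\le d\int_0^s|u-v|$, we have $|\Psi^nu-\Psi^nv|(s)\le(ds)^n/n!$. Hence $\Psi$ has a unique fixed point $\bar F=1-F$, and
\begin{equation}\label{eq:picard}
\Psi^nu\to\bar F\quad\text{uniformly on compact sets, for every }u .
\end{equation}
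The equation $\bar F=\Psi\bar F$ is the integral equation of \cite{HVH18}. We set
\[
\TL=1+\int_0^\infty\bar F(s)^d\,ds .
\]
By \cite[Theorem 2.2]{BLP12}, the stationary LL($d$) workloads of any fixed number of servers converge in total variation to i.i.d.\ variables as $N\to\infty$. By \eqref{eq:basic} their ccdf is $\bar F$.

\begin{lemma}\label{lem:LL}
If $B$ has finite variance, then $\TL_N\to\TL$ and
\begin{equation}\label{eq:EV}
\int_0^\infty\bar F=\lambda\big(\TL-1+\E[B_e]\big)\le\frac{\lambda\E[B_e]}{1-\lambda}.
\end{equation}
\end{lemma}
\begin{proof}
Under LL($d$) we have $\P(W>s)\le\P(V>s)$, both for finite $N$ and in the limit. Iterating \eqref{eq:basic} gives $\P(V>s)\le\sum_{j\ge1}\lambda^j\P(S_{j-1}\le s<S_j)$, where $S_j$ is a random walk with steps $B_e$ and $S_0=0$. This bound has integral $\lambda\E[B_e]/(1-\lambda)$, so dominated convergence applies. The equality in \eqref{eq:EV} follows by integrating $\bar F=\Psi\bar F$.
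\end{proof}

\subsection{The SQ($d$) policy}

The next definition is the equilibrium environment of \cite{BLP12,BLP13}, written in terms of queue lengths.

\begin{definition}[SQ($d$) equilibrium]
Given $1=p_0\ge p_1\ge\cdots$ with $p_k\to0$, let
\[
\lambda_k=\lambda\sum_{j=0}^{d-1}p_k^{\,j}\,p_{k+1}^{\,d-1-j}.
\]
The \emph{cavity queue} is the FCFS queue with job sizes $B$ and arrival rate $r=\lambda_k$ when it holds $k$ jobs. The sequence $(p_k)$ is an \emph{SQ($d$) equilibrium} if this queue has a stationary version with $\P(Q\ge k)=p_k$ for all $k$. Its mean response time is $\TS=\lambda^{-1}\sum_{k\ge1}p_k$.
\end{definition}

Here $\lambda_k$ is $\lambda d$ times the probability that a queue of length $k$ is preferred to $d-1$ independent copies of $Q$. It is non-increasing in $k$, and $\lambda_k(p_k-p_{k+1})=\lambda(p_k^d-p_{k+1}^d)$. The total arrival rate is therefore $\lambda$, and \eqref{eq:basic} holds for the cavity queue.

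Equilibria exist whenever $G$ has a locally bounded density \cite[Theorem 3.3]{AR}. Our results hold for every equilibrium, so we do not need uniqueness. If $G$ has a decreasing hazard rate, then by \cite{BLP12} there is exactly one equilibrium, and the stationary queue length of the $N$-server system converges to it in distribution.

Fix an equilibrium. Let $D$ be the minimum of $d$ independent copies of $Q$. Let $X(t)$, $t\geq0$, be the pure birth process with rates $\lambda_k$ and $X(0)=\max(D,1)$. The next lemma is a probabilistic form of the equations in \cite[Theorem 3.3]{AR}.

\begin{lemma}\label{lem:birth}
For every function $\varphi\ge0$ we have $\E[\varphi(Q);Q\ge1]=\lambda\E[\varphi(X(B_e))]$. In particular $p_1=\lambda$, and $p_k>0$ for all $k$.
\end{lemma}
\begin{proof}
Arrivals that find $k$ jobs occur at rate $\lambda(p_k^d-p_{k+1}^d)=\lambda\P(D=k)$. By level crossing, so do departures that leave $k$ jobs. A service starts when a departure leaves $k\ge1$ jobs or an arrival finds none. So services start at rate $\lambda$, with a queue length distributed as $\max(D,1)$. The service time is independent of this length, and during the service the queue evolves as $X$. Campbell's formula gives
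\[
\E[\varphi(Q);Q\ge1]=\lambda\E\int_0^B\varphi(X(t))\,dt=\lambda\E[\varphi(X(B_e))].
\]
Taking $\varphi=1$ gives $p_1=\lambda$. If $p_k>0$, then $\lambda_1,\dots,\lambda_k>0$, so $p_{k+1}=\lambda\P(X(B_e)\ge k+1)>0$.
\end{proof}

\begin{lemma}\label{lem:UI}
Let $B$ have finite variance. For fixed $\lambda$, the stationary SQ($d$) queue length $Q$ is uniformly integrable over $N$. Moreover, every SQ($d$) equilibrium satisfies
\begin{equation}\label{eq:gini}
\sum_{k\ge1}p_k(1-p_k)\le1+d\,\E[B_e].
\end{equation}
\end{lemma}
\begin{proof}
Let $k\ge1$. A job that finds $k$ jobs stays in position $k+1$ for a time $R$. A job that finds more stays there during a service that had not started at its arrival, and thus has mean one. Little's law for this position gives
\[
\P(Q\ge k+1)=\E[r;Q\ge k+1]+\E[rR;Q=k].
\]
In the finite system, the first term on the right is $\lambda$ times the probability that all sampled queues exceed $k$. It is thus at most $\lambda\P(Q\ge k+1)$. Summing over levels yields $(1-\lambda)\E[(Q-k)^+]\le d\,\E[R;Q\ge k]$. The law of $R$ is integrable and does not depend on $N$. So the case $k=1$ gives tightness, and the right side then tends to zero uniformly in $N$ as $k\to\infty$.

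In an equilibrium the first term equals $\lambda p_{k+1}^d\le p_{k+1}^2$, and summing over $k$ gives \eqref{eq:gini}.
\end{proof}

\section{LL($d$) versus SQ($d$) at any load}\label{sec:versus}

In this section $B$ is only assumed to have mean one, unless stated otherwise. Expectations may be infinite.

\subsection{Queue length on a time scale}

Fix an SQ($d$) equilibrium and define
\[
y(0)=y(1)=0,\qquad y(k)=\sum_{j=1}^{k-1}\frac1{\lambda_j},\qquad u(s)=\P(y(Q)>s).
\]
Thus $y(k)$ is the mean time that a queue needs to grow from $1$ to $k$ jobs when no job leaves. Note that $y(X(0))=y(D)$, and that this variable has ccdf $u^d$. We first show that $u$ determines $\TS$ up to an additive constant.

\begin{lemma}\label{lem:sandwich}
We have $\displaystyle d\int_0^\infty u^d\le\TS-1\le d\int_0^\infty u^d+\frac{d-1}2$.
\end{lemma}
\begin{proof}
We have $\int_0^\infty u^d=\E[y(D)]=\sum_{k\ge1}p_{k+1}^d/\lambda_k$. Put $x=p_k/p_{k+1}-1\ge0$. Then $\lambda_k=\lambda d\,p_{k+1}^{d-1}q(x)$, where
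\[
q(x)=\frac1d\sum_{j=0}^{d-1}(1+x)^j=\sum_{n=0}^{d-1}c_nx^n,\qquad c_n=\frac1d\binom d{n+1}.
\]
Since $c_0=1$ and $c_{n+1}/c_n=(d-n-1)/(n+2)\le(d-1)/2$, we get $0\le q(x)-1\le\frac{d-1}2x\,q(x)$. Multiplying by $p_{k+1}/q(x)$ gives
\[
0\le p_{k+1}-\lambda d\,\frac{p_{k+1}^d}{\lambda_k}\le\frac{d-1}2(p_k-p_{k+1}).
\]
Sum over $k\ge1$, and use $p_1=\lambda$ and $\sum_{k\ge2}p_k=\lambda(\TS-1)$.
\end{proof}

Next we show that $u$ solves the LL($d$) equation up to an error whose integral has a fixed sign.

\begin{lemma}\label{lem:defect}
For all $s\ge0$ we have $\int_0^s(\Psi u-u)\ge0$. If $\P(B_e>2s)>0$, then also
\[
\int_0^s(\Psi u-u)\le\left(\frac{2^{d-1}\,\E[B_e]}{\lambda^d\,\P(B_e>2s)^{d-1}}\right)^{1/2}.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:birth} and the definition of $\Psi$,
\begin{equation}\label{eq:two}
\int_0^su=\lambda\E[y(X(B_e))\wedge s],\qquad\int_0^s\Psi u=\lambda\E[(y(X(0))+B_e)\wedge s].
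\end{equation}
Let $k\ge2$ be the least level with $y(k)>s$. It exists because $\lambda_j\le d$. Let $\tau$ be the first time at which $X\ge k$. In state $j\geq1$ the process $y(X)$ jumps by $1/\lambda_j$ at rate $\lambda_j$. Hence, given $X(0)$,
\[
M(t)=y(X(t\wedge\tau))-y(X(0))-t\wedge\tau
\]
is a martingale with mean zero and $\E[M(t)^2]\le t/\lambda_{k-1}$. Distinguishing $t<\tau$ and $t\ge\tau$, we see that
\[
(y(X(0))+t)\wedge s-|M(t)|\ \le\ y(X(t))\wedge s\ \le\ (y(X(0))+t+M(t))\wedge s .
\]
The right inequality, Jensen's inequality given $X(0)$, and \eqref{eq:two} prove the first claim.

The left inequality gives $\int_0^s(\Psi u-u)\le(\E[B_e]/\lambda_{k-1})^{1/2}$. The time until $X\ge k-1$ has mean at most $y(k-1)\le s$, so it is at most $2s$ with probability at least $1/2$. By Lemma \ref{lem:birth}, $p_{k-1}\ge\frac\lambda2\P(B_e>2s)$. As $\lambda_{k-1}\ge\lambda p_{k-1}^{d-1}$, the second claim follows.
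\end{proof}

\subsection{The factor $d$}

For non-increasing $v,w:[0,\infty)\to[0,1]$, write $v\preceq w$ if $\int_0^sv\le\int_0^sw$ for all $s$. For ccdfs this is the increasing concave order. The next lemma expresses its classical closure under independent minima and sums \cite{SS}.

\begin{lemma}\label{lem:icv}
If $v\preceq w$, then $v^d\preceq w^d$ and $\Psi v\preceq\Psi w$.
\end{lemma}
\begin{proof}
By convexity, $w^d-v^d\ge d\,v^{d-1}(w-v)$. The function $v^{d-1}\one_{[0,s]}$ is non-negative and non-increasing, so almost everywhere it is a mixture of indicators of intervals $[0,x]$. Each of these integrates $w-v$ to a non-negative number. This proves the first claim. The second follows from
\begin{equation}\label{eq:conv}
\int_0^s(\Psi w-\Psi v)=\lambda\,\E\int_0^{(s-B_e)^+}(w^d-v^d).\qedhere
\end{equation}
\end{proof}

\begin{theorem}\label{th:main}
For every $d\ge2$, every $\lambda<1$, every job size distribution with mean one and every SQ($d$) equilibrium,
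\[
\TL\le\TS\le d\,\TL-\frac{d-1}2 .
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:defect} states that $u\preceq\Psi u$. By Lemma \ref{lem:icv} we get $u\preceq\Psi^nu$ for all $n$, and then $u\preceq\bar F$ by \eqref{eq:picard}. Using Lemma \ref{lem:icv} again,
\[
\int_0^\infty u^d\le\int_0^\infty\bar F^d=\TL-1 .
\]
The upper bound now follows from Lemma \ref{lem:sandwich}.

For the lower bound, let $v$ be the ccdf of the workload of the cavity queue. The state found by an arrival has density $\lambda_Q/\lambda$ with respect to the stationary law. This is the law of the state that SQ($d$) selects among $d$ independent stationary states. The selected workload is at least the smallest of the $d$ workloads, so $\P(W>s)\ge v(s)^d$. By \eqref{eq:basic}, $v\ge\Psi v$ pointwise, and hence $v\ge\bar F$ by \eqref{eq:picard}. Thus $\P(W>s)\ge\bar F(s)^d$, and we integrate over $s$.
\end{proof}

\begin{corollary}\label{cor:DHR}
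If $G$ has a decreasing hazard rate and finite variance, then for every $\lambda<1$ the limit $\lim_{N\to\infty}\TS_N/\TL_N$ exists, equals $\TS/\TL$ and lies in $[1,d)$.
\end{corollary}
\begin{proof}
The convergence in distribution from \cite{BLP12} and Lemma \ref{lem:UI} give $\TS_N\to\TS$. Now apply Lemma \ref{lem:LL} and Theorem \ref{th:main}.
\end{proof}

\subsection{Highly variable job sizes}\label{sec:sharp}

We use the hyperexponential family from the experiments in \cite{HVH18}. For $f\in(0,1)$ and $m>1$, let HEXP$(f,m)$ be the following distribution. With probability $(1-f)/m$ a job is exponential with mean $m$. Otherwise it is exponential with mean $f/(1-(1-f)/m)<1$. The mean job size is one, and the short jobs bring a fraction $f$ of the work. The variable $B_e$ is a mixture of the same two exponentials, with weight $1-f$ on the long one. The hazard rate is decreasing, so Corollary \ref{cor:DHR} applies.

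\begin{theorem}\label{th:sharp}
Fix $d\ge2$, $\lambda\in(0,1)$ and $f\in(0,1/d]$. For HEXP$(f,m)$ job sizes,
\[
\lim_{m\to\infty}\TS/\TL=d .
\]
\end{theorem}
\begin{proof}
Fix $b>0$. Implied constants may depend on $d,\lambda,f,b$, but not on $m$. We have $\E[B_e]\le m$ and $\P(B_e>s)\ge(1-f)e^{-s/m}$. So Lemma \ref{lem:defect} gives $\int_0^s(\Psi u-u)=O(\sqrt m)$, uniformly in $s\le bm$.

Since $df\le1$, we can choose $\gamma>0$ such that $c=d\lambda^d(f+1/(1+\gamma))<1$. Then $d\lambda^d\,\E[e^{-\gamma B_e/m}]\le c$. Put
\[
A=\max_{0\le s\le bm}e^{-\gamma s/m}\int_0^s(\bar F-u).
\]
The function $\bar F$ is non-increasing and at most $\lambda$. As in the proof of Lemma \ref{lem:icv}, for $s\le bm$ we get
\begin{equation}\label{eq:stab}
\int_0^s(\bar F^d-u^d)\le d\int_0^s\bar F^{d-1}(\bar F-u)\le d\lambda^{d-1}Ae^{\gamma s/m}.
\end{equation}
Write $\bar F-u=(\Psi\bar F-\Psi u)+(\Psi u-u)$. Then \eqref{eq:conv} and \eqref{eq:stab} give $A\le cA+O(\sqrt m)$, so $A=O(\sqrt m)$.

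By \eqref{eq:EV}, $\bar F(s)\le m/((1-\lambda)s)$, and therefore $\int_{bm}^\infty\bar F^d\le\int_{bm}^\infty\bar F^2\le m/((1-\lambda)^2b)$. Combining this with \eqref{eq:stab} at $s=bm$ and Lemma \ref{lem:sandwich}, we find
\[
\frac{\TS-1}d\ge\TL-1-\frac m{(1-\lambda)^2b}-O(\sqrt m).
\]
Finally $\bar F(s)\ge\lambda\P(B_e>s)$, so $\TL-1\ge\lambda^d(1-f)^dm/d$. Divide by $\TL$, let $m\to\infty$ and then $b\to\infty$. This gives $\liminf\TS/\TL\ge d$, and Theorem \ref{th:main} completes the proof.
\end{proof}

\section{Heavy traffic}\label{sec:HT}

In this section and the next, $d$ and $G$ are fixed and $B$ has finite variance. Let
\[
L=\log\frac1{1-\lambda},\qquad\hat G(t)=\E[e^{-tB}],\qquad a(t)=-\log\hat G(t),\qquad\hat G_e(t)=\E[e^{-tB_e}]=\frac{1-\hat G(t)}t .
\]
The function $\hat G_e$ decreases strictly from $1$ to $0$, so there is a unique $\theta>0$ with $d\,\hat G_e(\theta)=1$. Equivalently $\hat G(\theta)=1-\theta/d$, so that $a(\theta)=-\log(1-\theta/d)$. For each $t\in(0,\theta)$ we fix $\delta=\delta(t)\in(0,1/2)$ such that
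\begin{equation}\label{eq:delta}
d(1-2\delta)^d\,\hat G_e(t)\ge1 .
\end{equation}
The same $\theta$ governs both policies. The reason is that a server far below the others gets almost every job that samples it, under either ranking.

\subsection{The LL($d$) policy}

\begin{lemma}\label{lem:HTLL}
We have $\lim_{\lambda\to1}\TL/L=1/\theta$.
\end{lemma}
\begin{proof}
Let $V$ have cdf $F$. By \eqref{eq:EV} it suffices to show that $\E[V]/L\to1/\theta$. Taking transforms in $\bar F=\Psi\bar F$ gives
\begin{equation}\label{eq:LT}
\E[e^{-tV}]=\int_0^\infty te^{-ts}F(s)\,ds=1-\lambda+\lambda\hat G_e(t)\int_0^\infty te^{-ts}(1-\bar F(s)^d)\,ds .
\end{equation}
Let $t>\theta$. As $1-\bar F^d\le dF$, we get $e^{-t\E[V]}\le\E[e^{-tV}]\le(1-\lambda)/(1-d\hat G_e(t))$. Hence $\liminf\E[V]/L\ge1/t$.

Now let $t<\theta$ and $\lambda\ge1-\delta$, and put $s_0=\inf\{s\geq0:F(s)>\delta\}$. On $[0,s_0)$ we have $1-\bar F^d\ge d(1-\delta)^{d-1}F$, so $\lambda\hat G_e(t)(1-\bar F^d)\ge F$ by \eqref{eq:delta}. Then \eqref{eq:LT} gives $1-\lambda\le e^{-ts_0}$, that is, $s_0\le L/t$. Moreover, by \eqref{eq:EV},
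\[
\delta\int_{s_0}^\infty\bar F\le\int_0^\infty F\bar F\le\int_0^\infty(\bar F-\lambda\bar F^d)=\lambda\E[B_e].
\]
So $\E[V]\le L/t+\E[B_e]/\delta$. Let $t\to\theta$ in both bounds.
\end{proof}

\subsection{A lower bound for blind policies}

We say that a process has \emph{drift} $b$ if subtracting the time integral of $b$ leaves a martingale. Under a blind policy, and for $t>0$, put
\[
Z_i=(Q_i-1)^++R_i,\qquad h_i=\hat G(t)^{(Q_i-1)^+}e^{-tR_i}.
\]
These are the conditional means of $V_i$ and $e^{-tV_i}$ given $(Q_i,R_i)$. While the server is busy, $Z_i$ decreases at rate one and $h_i$ increases at rate $th_i$. In conditional mean, an arrival adds one to $Z_i$ and multiplies $h_i$ by $\hat G(t)$, while a departure changes neither. Hence
\begin{equation}\label{eq:drift}
Z_i\text{ has drift }v_i=r_i-\one\{Q_i>0\},\qquad h_i/t\text{ has drift }h_i(1-r_i\hat G_e(t))-\one\{Q_i=0\}.
\end{equation}
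Since $h_i$ is bounded, its drift has mean zero in a stationary regime, so
\begin{equation}\label{eq:h}
\E[h(1-r\hat G_e(t))]=1-\lambda .
\end{equation}
The same holds for the cavity queue of an SQ($d$) equilibrium.

\begin{theorem}\label{th:lower}
Let $B$ have finite variance and let $t>\theta$. For every $\lambda<1$, every $N$ and every stationary regime of a blind policy, the mean response time satisfies
\[
T\ge\frac{L-t\,\E[B_e]+\log(1-d\hat G_e(t))}{a(t)} .
\]
The same bound holds for every SQ($d$) equilibrium.
\end{theorem}
\begin{proof}
As $r\le d$, \eqref{eq:h} gives $\E[h]\le(1-\lambda)/(1-d\hat G_e(t))$. Jensen's inequality and \eqref{eq:basic} give $\E[h]\ge\exp(-a(t)T-t\E[B_e])$.
\end{proof}

\subsection{The SQ($d$) policy and the limiting ratio}

We measure the spread of the queue lengths by
\[
\Delta=N^{-2}\sum_{i,j}(Q_i-Q_j)^+ .
\]
The next result takes the place of the independence ansatz. It is proved in Section \ref{sec:finite}.

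\begin{theorem}\label{th:balance}
Let $B$ have finite variance. There is a constant $C$, depending only on $d$ and $G$, such that for every $\lambda\in[1/2,1)$ the stationary SQ($d$) system satisfies $\lim_{N\to\infty}\P(\Delta+\av R>C)=0$.
\end{theorem}

\begin{theorem}\label{th:HT}
Let $B$ have finite variance. Then
\[
\lim_{\lambda\to1}\limsup_{N\to\infty}\frac{\TS_N}L=\frac1{-\log(1-\theta/d)},\qquad
\lim_{\lambda\to1}\limsup_{N\to\infty}\frac{\TS_N}{\TL_N}=\kappa:=\frac\theta{-\log(1-\theta/d)},
\]
and the same holds with $\liminf$ in place of $\limsup$. Likewise $\TS/\TL\to\kappa$ along any family of SQ($d$) equilibria with $\lambda\to1$.
\end{theorem}
\begin{proof}
Fix $t\in(0,\theta)$ and $\lambda\ge1-\delta$, and put $n=\lceil(L+\log2)/a(t)\rceil$. We show that $\limsup_N\E[Q]$, and $\E[Q]$ in any equilibrium, exceed $n$ by at most a constant that does not depend on $\lambda$. Together with Theorem \ref{th:lower} and Lemmas \ref{lem:LL} and \ref{lem:HTLL}, this proves all claims on letting $\lambda\to1$ and then $t\to\theta$.

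Let $N\ge d/\delta$. Call a configuration \emph{high} if at most a fraction $\delta$ of the servers have $Q_i\le n$. A server with $Q_i\le n$ gets the job whenever the other $d-1$ sampled queues exceed $n$. In a high configuration it thus has $r_i\ge\lambda d(1-2\delta)^{d-1}$, and so $r_i\hat G_e(t)\ge1$ by \eqref{eq:delta}. All other servers have $h_i\le\hat G(t)^n\le(1-\lambda)/2$. Therefore
\begin{equation}\label{eq:dich}
\av{h(1-r\hat G_e(t))}\le\frac{1-\lambda}2\ \text{ if high},\qquad\av Q\le n+\frac\Delta\delta\ \text{ if not high}.
\end{equation}
The second bound follows by keeping only the terms with $Q_j\le n$ in $\Delta$.

The same dichotomy holds for an equilibrium, with expectations in place of averages and with $\Delta=\sum_{k\geq1}p_k(1-p_k)$. Equation \eqref{eq:h} excludes the first alternative. So \eqref{eq:gini} gives $\E[Q]\le n+(1+d\E[B_e])/\delta$.

For the finite system, consider $\Lambda=\av Z+\av h/t$. The idleness terms in \eqref{eq:drift} cancel, and $\Lambda$ has the bounded drift
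\[
b=-(1-\lambda)+\av{h(1-r\hat G_e(t))}\le1 .
\]
Put $x_0=n+C/\delta+1/t$, with $C$ from Theorem \ref{th:balance}. Suppose that $\Delta+\av R\le C$ and $\Lambda>x_0$. As $\Lambda\le\av Q+\av R+1/t$, \eqref{eq:dich} shows that the configuration is high, and hence that $b\le-(1-\lambda)/2$.

Choose a bounded $C^2$ function $\chi$ with bounded second derivative, such that $\chi'=0$ on $(-\infty,x_0]$ and $0<\chi'\le1$ on $(x_0,\infty)$. The process $\Lambda$ jumps only at arrivals and service starts, which each occur at mean rate $\lambda N$. A jump has size at most $(1+1/t+B)/N$, where $B$ is the size of the job entering service, if any. Stationarity and Taylor's formula thus give $\E[\chi'(\Lambda)b]=O(1/N)$. Consequently
\[
\frac{1-\lambda}2\,\E[\chi'(\Lambda)]\le2\,\P(\Delta+\av R>C)+O(1/N)\to0 .
\]
By Lemma \ref{lem:UI} and \eqref{eq:basic}, $\Lambda$ is uniformly integrable over $N$, and in particular tight. Since $\chi'$ is bounded away from zero on compact subsets of $(x_0,\infty)$, we get $\P(\Lambda>x_0+1)\to0$. Hence $\limsup_N\E[Q]\le1+\limsup_N\E[\Lambda]\le x_0+2$.
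\end{proof}

\begin{corollary}\label{cor:kappa}
For job sizes with finite variance, $1\le\kappa<d$, and $\kappa=1$ if and only if $B$ is deterministic. Moreover, $\kappa$ is non-decreasing in $B$ for the convex order.
\end{corollary}
\begin{proof}
We have $a(\theta)>\theta/d$. By Jensen's inequality $a(\theta)\le\theta$, with equality exactly when $B$ is deterministic. Increasing $B$ in the convex order increases $\hat G$, and so decreases $\hat G_e$ and $\theta$. Finally, $x/(-\log(1-x))$ is decreasing on $(0,1)$.
\end{proof}

\begin{remark}
For exponential job sizes $\theta=d-1$, and we recover $\kappa=(d-1)/\log d$ from \cite{HVH18,HVH21}. For $d=2$ and Erlang-2 job sizes, $\theta=\sqrt5-1$ and $\kappa\approx1.28$. For $d=2$ and hyperexponential job sizes with $f=1/2$, one finds $\theta=\sqrt{2/(1+SCV)}$, where $SCV$ is the squared coefficient of variation. This gives $\kappa\approx1.84$ for $SCV=20$.
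\end{remark}

\begin{corollary}\label{cor:blind}
For every $c<d$ there are a hyperexponential job size distribution and a load $\lambda<1$ such that $T\ge c\,\TL$ for every $N$ and every stationary regime of every blind policy.
\end{corollary}
\begin{proof}
Take HEXP$(f,m)$ with $f=1/d$. For each $t>0$ we have $\hat G_e(t)\to f/(1+ft)<1/d$ as $m\to\infty$. So $\theta\to0$ and $\kappa\to d$. Fix $m$ with $\kappa>c$, and then $t>\theta$ with $\theta/a(t)>c$. For $\lambda$ close to one, Theorem \ref{th:lower} and Lemma \ref{lem:HTLL} give the claim.
\end{proof}

\begin{remark}
The policies of \cite{HVHage}, which use attained service times, are blind. Their gain over SQ($d$) was observed there to shrink at high load. By Theorems \ref{th:lower} and \ref{th:HT}, no relative gain remains when $N\to\infty$ and then $\lambda\to1$. A growth rate of the form $L/a(t)$ also appears in the cavity analysis of \cite{HKV}, for different policies and with $t$ equal to the probe rate.
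\end{remark}

\section{Spread of the queue lengths in finite systems}\label{sec:finite}

We now prove Theorem \ref{th:balance}. We use a two-sided exponential potential, an idea from the balls-into-bins analysis of Peres, Talwar and Wieder \cite{PTW}. As $B$ need not have exponential moments, we first remove the noise from the sample paths.

\subsection{Removing the noise}

Consider the stationary SQ($d$) system on the whole time axis. Let $M_i^1$ count the arrivals to server $i$, minus the time integral of $r_i$. Let $M_i^2$ jump by $B-1$ whenever server $i$ starts a job of size $B$. Then $dZ_i=v_i\,d\tau+dM_i^1+dM_i^2$, with $v_i$ as in \eqref{eq:drift}. With $\varepsilon=1/64$, define
\[
\xi_i^\pm(\tau)=\sum_{\ell=1,2}\ \sup_{s\le\tau}\Big[\pm\big(M_i^\ell(\tau)-M_i^\ell(s)\big)-\varepsilon(\tau-s)\Big],\qquad\xi_i=1+\xi_i^++\xi_i^- .
\]

\begin{lemma}\label{lem:noise}
The $\xi_i$ are finite. There is a constant $K$, depending only on $d$ and $G$, such that $\P(\av\xi>K)\to0$ as $N\to\infty$, for every $\lambda<1$.
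\end{lemma}
\begin{proof}
Let $n$ range over $1,2,4,\dots$, and put
\[
O_{i,n}^\ell=\sup_{-n\le s\le0}|M_i^\ell(s)-M_i^\ell(-n)|,\qquad U_{i,n}^\ell=(2O_{i,n}^\ell-\varepsilon n/2)^+ .
\]
Splitting the past into $[-1,0]$ and the intervals $[-n,-n/2]$ gives $\xi_i(0)\le2+2\sum_{\ell,n}U_{i,n}^\ell$. For fixed $\ell$ and $n$, we bound the $O_{i,n}^\ell$ by i.i.d.\ variables whose law depends on neither $N$ nor $\lambda$. Below, $c$ denotes constants that depend only on $d$ and $G$.

After time $-n$, the arrivals at the servers can be generated by independent unit rate Poisson processes $P_i$, run at speeds $r_i\le d$. So $O_{i,n}^1\le\sup_{x\le dn}|P_i(x)-x|$. By Doob's inequality this has fourth moment at most $cn^2$.

Similarly, let each server draw the sizes of the jobs it starts after time $-n$ from its own i.i.d.\ sequence $B_1,B_2,\dots$. By time $0$ it starts at most $\nu=\min\{k:B_1+\dots+B_k>n\}$ jobs. Hence $O_{i,n}^2\le\max_{k\le\nu}|\sum_{j\le k}(B_j-1)|$. Here $\nu$ is a stopping time, and $\E[\nu^2]\le cn^2$ as for any renewal process. Split $B_j-1$ into the centered versions of $B_j\one\{B_j\le n\}$ and $B_j\one\{B_j>n\}$. For the first part we use the martingale inequality \cite[Theorem 21.1]{Burk}. It bounds the fourth moment of the maximum by a constant times the second moment of the predictable quadratic variation plus the sum of the fourth moments of the increments. This gives the bound $c(n^2+n\E[B^4;B\le n])$. By Wald's identity, the maximum for the second part has mean at most $cn\E[B;B>n]$.

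Since $(2x-\varepsilon n/2)^+\le cx^4/n^3$, the $U_{i,n}^\ell$ are bounded by i.i.d.\ variables with mean
\[
b_n^\ell\le c\big(n^{-1}+n^{-2}\E[B^4;B\le n]+n\E[B;B>n]\big).
\]
Summing the geometric series gives $\sum_{\ell,n}b_n^\ell\le c(1+\E[B^2])<\infty$, so $\xi_i$ is finite. By the law of large numbers, $\E[(\av{U_n^\ell}-b_n^\ell)^+]\to0$ as $N\to\infty$. This expectation is at most $b_n^\ell$, so its sum over $\ell$ and $n$ also tends to zero. We can thus take $K=3+2\sum_{\ell,n}b_n^\ell$.
\end{proof}

Put $Y_i^+=Z_i-\xi_i^+$ and $Y_i^-=Z_i+1+\xi_i^-$. Suppose that the job in service at time $\tau$ has size $B$ and started at time $s_0$. Letting $s\uparrow s_0$ in the supremum with $\ell=2$ gives $\xi_i^+\ge B-1-\varepsilon(\tau-s_0)\ge R_i-1$. Hence
\begin{equation}\label{eq:Y}
Y_i^+\le Q_i\le Y_i^-,\qquad Y_i^--Y_i^+=\xi_i,\qquad R_i\le\xi_i,
\end{equation}
and this clearly holds for idle servers too. Over an interval $[s,\tau]$, each supremum in $\xi_i^\pm$ increases by at least $\pm(M_i^\ell(\tau)-M_i^\ell(s))-\varepsilon(\tau-s)$. So the $Y_i^\pm$ have locally bounded variation and, as measures,
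\begin{equation}\label{eq:dY}
dY_i^+\le(v_i+2\varepsilon)\,d\tau,\qquad dY_i^-\ge(v_i-2\varepsilon)\,d\tau .
\end{equation}

\subsection{A pathwise drift inequality}

For $\eta>0$ put $\alpha_i^\pm=\exp(\pm\eta Y_i^\pm)$ and $A^\pm=\av{\alpha^\pm}$.

\begin{lemma}\label{lem:path}
There is an $\eta>0$, depending only on $d$ and $K$, with the following property. If $\lambda\ge1/2$, $\av\xi\le K$ and $A^+A^->4$, then
\[
\frac{\av{\alpha^+v}}{A^+}-\frac{\av{\alpha^-v}}{A^-}\le-\frac3{16}.
\]
\end{lemma}
\begin{proof}
Let $I$ be the fraction of idle servers, so that $\bar v=\av v=\lambda-1+I$. Fix a sign $\sigma$ and a real number $z$. By \eqref{eq:Y}, the set $S=\{i:\sigma Y_i^\sigma>z\}$ is contained in $S'=\{i:\sigma Q_i>z\}$. Put $x=x(z)=|S|/N$ and $w=|S'\setminus S|/N$. We claim that
\begin{equation}\label{eq:level}
\sigma\av{(v-\bar v)\one_S}\le-\lambda x(1-x)+(d^2+1)xw .
\end{equation}
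We may assume that $S$ is not empty. Let $NI_S$ be the number of idle servers in $S$, so that $\av{v\one_S}=\av{r\one_S}-x+I_S$. A sample meets both $S$ and $S'\setminus S$ with probability at most $d(d-1)xwN/(N-1)\le d^2xw$.

Let $\sigma=+$. A job can only go to $S$ if its whole sample lies in $S'$. So $\av{r\one_S}\le\lambda x^2+d^2xw$. If $I_S>0$, then $S'$ contains all servers and $w=1-x$. As $\min(I,x)\le Ix+x(1-x)$, we have $I_S\le Ix+xw$ in all cases. This gives \eqref{eq:level}.

Let $\sigma=-$. A job goes to $S$ if its sample meets $S$ and misses $S'\setminus S$. So $\av{r\one_S}\ge\lambda(2x-x^2)-d^2xw$. All idle servers lie in $S'$, so $I_S\ge(I-w)^+\ge x(I-w)$. This gives \eqref{eq:level} again.

For $H>0$, Markov's inequality and \eqref{eq:Y} give $w\le x(z-H)-x(z)+K/H$. Therefore
\[
xw\le x(z-H)-x(z)+x(z)K/H .
\]
We now integrate \eqref{eq:level} against $\eta e^{\eta z}dz$ over the real line. The integral of $\one_S(i)$ is $\alpha_i^\sigma$, that of $x(z)$ is $A^\sigma$, and that of $x(z-H)$ is $e^{\eta H}A^\sigma$. The integral of $x(1-x)$ is
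\[
N^{-2}\sum_{i,j}(\alpha_i^\sigma-\alpha_j^\sigma)^+\ge\av{(A^\sigma-\alpha^\sigma)^+}\ge\tfrac12A^\sigma\pi^\sigma,
\]
where $\pi^\sigma$ is the fraction of servers with $\alpha_i^\sigma<A^\sigma/2$. We obtain
\[
\sigma\left(\frac{\av{\alpha^\sigma v}}{A^\sigma}-\bar v\right)\le-\frac{\lambda\pi^\sigma}2+(d^2+1)\left(e^{\eta H}-1+\frac KH\right).
\]
Choose first $H$ and then $\eta$ so that the last term is at most $1/32$. For every $i$ we have $\alpha_i^+\alpha_i^-\le1<A^+A^-/4$, so $\pi^++\pi^-\ge1$. Adding the inequalities for the two signs gives the bound $-1/4+1/16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:balance}]
The stationary process $J=\log(A^+A^-)$ is a smooth function of the $Y_i^\pm$. It is increasing in each $Y_i^+$ and decreasing in each $Y_i^-$. By \eqref{eq:dY},
\[
dJ\le\eta\left(\frac{\av{\alpha^+v}}{A^+}-\frac{\av{\alpha^-v}}{A^-}+4\varepsilon\right)d\tau .
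\]
The bracket is always at most $d+2$. By Lemma \ref{lem:path} it is at most $-1/8$ when $J>\log4$ and $\av\xi\le K$. Choose a smooth $\chi$ with $0\le\chi'\le1$, such that $\chi'=0$ on $(-\infty,\log4]$ and $\chi'=1$ on $[\log5,\infty)$. Then
\[
\frac{\chi(J(\tau))-\chi(J(0))}{\eta\tau}\le\frac1\tau\int_0^\tau\Big((d+2)\one\{\av\xi>K\}-\tfrac18\one\{J\ge\log5,\ \av\xi\le K\}\Big)\,ds .
\]
By stationarity, the left side tends to zero in probability as $\tau\to\infty$. The right side is bounded and its mean does not depend on $\tau$, so this mean is non-negative. Thus
\[
\P(J\ge\log5,\ \av\xi\le K)\le8(d+2)\,\P(\av\xi>K).
\]
By Lemma \ref{lem:noise}, the event $\{A^+A^-<5,\ \av\xi\le K\}$ therefore has probability tending to one. On this event $\av R\le K$ by \eqref{eq:Y}. Moreover, averaging
\[
(Q_i-Q_j)^+\le\eta^{-1}\alpha_i^+\alpha_j^-+(Q_i-Y_i^+)+(Y_j^--Q_j)
\]
over $i$ and $j$ gives $\Delta\le5/\eta+K$. So we can take $C=5/\eta+2K$.
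\end{proof}

\section{Conclusions}\label{sec:concl}

In the mean field model with FCFS service, exact workload information reduces the mean response time of power-of-$d$ load balancing by at most a factor $d$, whatever the load and the job size distribution. Highly variable job sizes approach this factor at every load. With two probes, even late binding without overhead can thus at best halve the mean response time in this model.

For job sizes with finite variance we found the exact ratio in the limit of many servers followed by heavy traffic. This did not require the independence ansatz for SQ($d$), and no blind policy does better to first order in that limit.

At a fixed load, Theorem \ref{th:main} is a statement about equilibria. We transferred it to the limit of the finite systems for decreasing hazard rates with finite variance. Whether the factor $d$ bounds that limit at every load for other job size distributions remains open.

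\end{document}
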